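# How Large Can Clusters Be? Lower Bounds for Robust Inference in High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng (2022) shows that the leave-cluster-out crossfit (LCOC) variance estimator is consistent with many controls when clusters have bounded size. We determine how far that restriction can be relaxed. The design is fixed, with $G$ independent clusters of size at most $m$, cluster leverage at most $h\in[2/G,1/3]$, and a regressor of interest spread evenly over clusters. The errors and the normalized cluster scores have bounded fourth moments, and dependence within clusters is otherwise arbitrary. Put $\omega=h^2m/\sqrt G$. Every estimator of the normalized OLS variance has worst-case error of order at least $G^{-1/2}+\min\{1,\omega^{2/3},\omega/\sqrt h\}$. New estimators attain this order when $32h\log(8Gm)\le1$, and attain it up to a factor $\log^{1/3}(8Gm)$ otherwise. Among unbiased estimators the exact order is $G^{-1/2}+\omega/\sqrt h$. For two-way fixed effects panels with $N$ units and $T$ periods, we obtain four sharp thresholds for uniform mean square consistency: $T=o(N^{1/2})$ for LCOC with bounded means, $T=o(N)$ for sandwich estimators, $T=o(N^2)$ for unbiased estimators, and $T=o(N^{5/2})$ for arbitrary estimators.

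## 1 Introduction

Regressions on grouped data are routinely reported with the cluster-robust standard errors of Liang and Zeger (1986), LZ hereafter, or with the corrections of Bell and McCaffrey (2002). With a fixed number of regressors, the LZ standard error can remain valid as clusters grow (Hansen, 2007; Hansen and Lee, 2019). In a panel with time effects, however, each new period enlarges every cluster and also adds a control. Large clusters then come with many controls.

For many controls, Cattaneo, Jansson and Newey (2018) and D'Adamo (2019) correct the bias of the usual estimator by solving a linear system, following Hartley, Rao and Kiefer (1969) and Rao (1970). Kline, Saggio and Sølvsten (2020) and Jochmans (2022) use leave-out residuals. Ng (2022) proves that the cluster version of the leave-out estimator, LCOC, is unbiased, and that it is consistent for bounded clusters.

Later work gives further sufficient conditions. Cattaneo, Gong, Jansson and Newey (2022) allow growing clusters, and Anatolyev and Ng (2026) develop the theory of LCOC. We know these two papers through the account in Kolesár, Min, Wang and Zhang (2026), who study quadratic forms with growing, strongly dependent clusters. Jing and Mikusheva (2026) prove consistency of Rao's estimator with two-way fixed effects and no limit on cluster size. They assume that every unit-length combination of a cluster's errors has a bounded fourth moment, which excludes strong dependence in large clusters. The closest impossibility result is that of Kojevnikov and Song (2023). It shows that the variance of a sample mean cannot be estimated consistently if one cluster holds a non-negligible share of the sample.

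Our goal is to find the largest cluster size that any method can handle, and to measure how far existing methods fall short of it. In our lower bound all clusters are negligible and OLS is exactly normal, so the obstacle comes from the controls. With leverage bounded by a fixed constant, no estimator tolerates larger clusters than LCOC. With small leverage, much larger clusters can be handled, but the full range requires giving up unbiasedness.

Section 2 gives a panel in which the existing estimators fail. Section 3 states the assumptions, the lower bound and the matching estimators. Section 4 specializes the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Error of Cluster-Robust Standard Errors

### 2.1 OLS Estimator

Consider
$$y=x\beta+W\gamma+u,\qquad \mathrm E u=0,\qquad \mu=\mathrm Ey,$$
with scalar $\beta$ and a nonrandom design. A subscript $g=1,\dots,G$ selects a cluster. The vectors $u_g$ are independent, and $\Omega=\mathrm Euu'$ has diagonal blocks $\Omega_g$. As in Ng (2022), cluster fixed effects are removed beforehand by the within transformation.

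Let $H$ project onto the columns of $(W,x)$, let $M=I-H$ and $\hat u=My$, and let $\hat v\ne0$ be the residual of $x$ on $W$. Define
$$a_g=\frac{\sqrt G\,\hat v_g}{\|\hat v\|},\qquad e_g=a_g'u_g,\qquad \Sigma=\frac1G\sum_g\mathrm Ee_g^2 .$$
We call $e_g$ the score of cluster $g$. The OLS estimator has variance $\Sigma/\|\hat v\|^2$, so the task is to estimate $\Sigma$.

In this notation, the estimator analyzed in Appendix A.4 of Ng (2022) is
$$\hat\Sigma^{\rm LCOC}=\frac1G\sum_g(a_g'y_g)\,(a_g'M_{gg}^{-1}\hat u_g).$$
A *sandwich estimator* is any statistic $\sum_g\hat u_g'D_g\hat u_g$ whose symmetric matrices $D_g$ depend only on the design. LZ takes $D_g=a_ga_g'/G$. The class also contains the Bell–McCaffrey estimators, D'Adamo's estimator, and Rao's estimator computed from OLS residuals.

### 2.2 Finite Sample Error in a Long Panel

Take $G=N$ units, with $N$ divisible by four, and $T\ge2$ periods:
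$$y_{gt}=x_{gt}\beta+\alpha_g+\gamma_t+u_{gt}.\tag{1}$$
For $1\le j<T$, let $\phi_j\in\mathbb R^T$ have entries $\sqrt{2/T}\cos\{\pi j(t-\frac12)/T\}$. These vectors are orthonormal and orthogonal to the constant.

Let $s_g=1$ for a quarter of the units, $s_g=-1$ for another quarter, and $s_g=0$ for the rest. Set $x_g=s_g\sqrt T\phi_1$, $\gamma=\sqrt T\phi_1$ and $\beta=\alpha_g=0$. For $\delta\in\{0,1\}$, let
$$u_g=\epsilon_g+\eta_g\phi_1\times\begin{cases}\sqrt\delta,&s_g\ne0,\\ \sqrt T,&s_g=0,\end{cases}$$
where $\epsilon_g\sim N(0,I_T)$ and $\eta_g\sim N(0,1)$ are all independent. The regressor, the means and the error variances are bounded. Cluster leverage is $3/N$, and $\Sigma=1+\delta$.

**Theorem 2.1.** In this panel, $\operatorname{Var}(\hat\Sigma^{\rm LCOC})\ge T^2/(2N)$. If $N\to\infty$ and $T/\sqrt N\to\infty$, then $\Pr(\hat\Sigma^{\rm LCOC}<0)\to1/2$.

**Theorem 2.2.** In this panel, every sandwich estimator has root mean squared error (RMSE) at least $\min\{1/4,\,T/(9N)\}$ for one of the two values of $\delta$.

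Persistent errors of the units with $s_g=0$ enter the estimated time effects, and from there the residuals of the other units. LCOC multiplies this noise by the level of the outcome, which is why it fails first.

## 3 General Framework

Fix a constant $K\ge64$. Positive constants $c$ and $C$ depend only on $K$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1**

> Every cluster has at most $m$ observations, $\|H_{gg}\|\le h$, and $\|a_g\|^2\le K$.

Both $m$ and $h$ may vary with $G$. The last condition says that no cluster carries more than $K$ times its share of the variation in $\hat v$. It is stronger than the corresponding condition in Ng (2022).

**Assumption 2**

> The $u_g$ are independent with mean zero, $\mathrm E\|u_g\|^4\le K^2m^2$, $\mathrm Ee_g^4\le K^2$, and $\Sigma\ge1/K$.

The first moment bound holds under any within-cluster dependence if $\mathrm Eu_i^4\le K^2$ for every observation. It is preserved by the within transformation. The other two bounds make $\hat\beta$ asymptotically normal, with the same order of variance as under independence. The errors may still have variance of order $m$ in directions other than $a_g$.

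**Assumption 3**

> $\|\mu\|^2\le KGm$.

We use this bound on the means for LCOC. The new estimators do not need it.

### 3.1 Theoretical Results

Define
$$\omega=\frac{h^2m}{\sqrt G},\qquad \varepsilon=\frac1{\sqrt G}+\min\Big\{1,\ \omega^{2/3},\ \frac{\omega}{\sqrt h}\Big\},\qquad \varepsilon_{\rm unb}=\frac1{\sqrt G}+\frac\omega{\sqrt h}.$$
A *model* is a choice of design, coefficients and error distribution. Estimators may use the design and may be randomized.

**Theorem 3.1 (Lower bounds).** Let $2/G\le h\le1/3$.

(a) For every estimator $\hat\Sigma$ there is a Gaussian model satisfying Assumptions 1–3 in which $\Pr(|\hat\Sigma-\Sigma|\ge c\varepsilon)\ge1/8$.

(b) If $\hat\Sigma$ is unbiased in all Gaussian models satisfying Assumptions 1–2, then its standard deviation is at least $c\varepsilon_{\rm unb}$ in one of them.

The terms involving $\omega$ come from a panel with unit, region-by-period and industry-by-period effects. Its regressor and error variances are bounded, and $\Omega\succeq I$ before the within transformation. For $h=2/G$ it reduces to model (1).

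The mechanism is easiest to see in that case. Each unit's score contains its own linear combination of the time effects. The other units spread their total error variance, of order $T$, over these $N$ combinations. Each combination is then estimated with variance $T/N^2$, and an average of $N$ squared scores fluctuates by $T/N^{5/2}$. Concentrating the noise on fewer combinations produces the exponent $2/3$.

Both of our estimators use the following filter. Given a matrix $F$, let $f$ be its largest squared row norm, and let $P$ project onto the eigenvectors of $FF'$ with eigenvalue at most $4f$. Solve $(P\circ P)d=\mathbf 1$, where $\circ$ is the entrywise product, and put
$$R(F)=\operatorname{diag}(d)^{1/2}P .$$
Lemma A.1 shows that this is well defined and that $R'R$ has unit diagonal. The filter removes the directions most exposed to estimation error, while preserving the expected sum of squared scores.

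Let the columns of $Z$ be an orthonormal basis of the regressors, so that $H=ZZ'$. Let $A$ be the block diagonal matrix with blocks $a_g$, so that $A'u=(e_g)_g$.

**Definition 3.2 (Filtered estimator).** With $R=R(A'Z)$, put
$$\hat\Sigma^{\rm F}=\frac1G\big(\|RA'\hat u\|^2+\hat u'D\hat u\big),$$
where $D$ is the symmetric block diagonal solution of $[M(AR'RA'+D)M]_{gg}=a_ga_g'$, $g=1,\dots,G$.

The second estimator also learns from the data which of the remaining directions are noisy.

**Definition 3.3 (Trimmed crossfit estimator).** Let $r=\lceil G\omega^{2/3}\rceil$. Assign clusters independently and uniformly to folds $J_0,\dots,J_3$. Repeat the assignment until every $\Gamma_i=\sum_{g\in J_i}Z_g'Z_g$ satisfies $\Gamma_i\succeq I/8$. Let $\hat b_i$ be the OLS coefficient of $y$ on $Z$ in fold $i$.

1. Let $F$ have rows $a_g'Z_g$, $g\in J_0$, and let $R=R(F)$. For $i=1,2$, put
$$z_i=R\,\big(a_g'(y_g-Z_g\hat b_i)\big)_{g\in J_0},\qquad B_i=RF\Gamma_i^{-1}.$$
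2. Let $\tilde u_g$ be the leave-cluster-out residuals computed within $J_3$. Put
$$\hat\Lambda=\sum_{g\in J_3}Z_g'\tilde u_g\tilde u_g'Z_g,\qquad \hat\Theta=B_1\hat\Lambda B_1'+B_2\hat\Lambda B_2'.$$
3. Let $Q$ project off the leading $\min\{r,|J_0|\}$ eigenvectors of $\hat\Theta$, and put $S_0=z_1'Qz_2$.

Define $S_1,S_2,S_3$ by rotating the folds, and set $\hat\Sigma^{\rm TC}=(S_0+S_1+S_2+S_3)/G$.

The linear systems for $d$ and $D$ follow Hartley, Rao and Kiefer (1969) and Rao (1970). We solve them by the diagonal dominance argument of Horn and Horn (1975). Multiplying two independently contaminated measurements goes back to Grubbs (1948), and Kline, Saggio and Sølvsten (2020) use a split-sample version. Ćevid, Bühlmann and Meinshausen (2020) use spectral trimming for a different regression problem.

**Theorem 3.4 (Upper bounds).** Suppose Assumptions 1–2 hold with $h\le1/3$.

(a) $\hat\Sigma^{\rm F}$ exists, is unbiased, and has RMSE at most $C\varepsilon_{\rm unb}$.

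(b) If $\omega\le1$ and
$$32h\log(8Gm)\le1,\tag{2}$$
then $\hat\Sigma^{\rm TC}$ exists and has RMSE at most $C(G^{-1/2}+\omega^{2/3})$.

(c) Let $h\ge2/G$. Over all models satisfying Assumptions 1–2, the minimax RMSE among unbiased estimators is of order $\varepsilon_{\rm unb}$. Among all estimators it is of order $\varepsilon$ under (2), and it always lies between $c\varepsilon$ and $C\varepsilon\log^{1/3}(8Gm)$.

The same threshold applies to confidence intervals, whether or not they are built from a standard error. An oracle who knows $\Sigma$ reports $\hat\beta\pm z\sqrt\Sigma/\|\hat v\|$ for a critical value $z>0$.

**Theorem 3.5 (Inference).** Let $G\to\infty$ and $2/G\le h\le1/3$.

(a) If $\omega\to0$ and (2) holds, then $\|\hat v\|(\hat\beta-\beta)/(\hat\Sigma^{\rm TC})^{1/2}\to_dN(0,1)$ along every sequence of models satisfying Assumptions 1–2.

(b) Let $\omega\to\infty$, and consider the models satisfying Assumptions 1–3. Suppose an interval has length at most $(2z+o_p(1))/\|\hat v\|$, uniformly over those with $\Sigma=1$. Then its worst-case coverage is at most $2\Phi(2z/\sqrt K)-1+o(1)$.

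For $z=1.96$ the bound in (b) is below 38%, and it tends to zero as $K$ grows.

## 4 Illustration

Here *consistent* means that the RMSE tends to zero uniformly over the stated models.

### 4.1 Two-Way Fixed Effects

**Corollary 4.1.** Consider all balanced panels (1) with $\|a_g\|^2\le K$ that satisfy Assumption 2 with $m=T$. Let $N\to\infty$ through multiples of four. Each condition below is necessary and sufficient.

| Statement | Condition |
|---|---|
| LCOC is consistent, with Assumption 3 added | $T=o(N^{1/2})$ |
| Some sandwich estimator is consistent (LZ suffices) | $T=o(N)$ |
| Some unbiased estimator is consistent ($\hat\Sigma^{\rm F}$ suffices) | $T=o(N^2)$ |
| Some estimator is consistent ($\hat\Sigma^{\rm TC}$ suffices) | $T=o(N^{5/2})$ |

In particular, when $N^{1/2}\ll T\ll N$, LZ is consistent while its LCOC correction can be negative half of the time.

### 4.2 Time-Varying Coefficients

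The simulation and the high dimensional application in Ng (2022) give each period its own coefficients on the controls. With $k$ controls per period and leverage of order $k/N$, the quantity $\omega$ is of order $k^2T/N^{5/2}$. The room for improving on LCOC therefore shrinks as $k$ grows, and it vanishes when $k$ is proportional to $N$.

**Corollary 4.2.** Fix $h\in(0,1-1/K]$ and let $G\to\infty$. Under Assumptions 1–3, a consistent estimator exists if and only if $m=o(\sqrt G)$. In that case LCOC is consistent.

With $n=Gm$ observations, this condition reads $m=o(n^{1/3})$.

## 5 Conclusion

Under Assumptions 1–2, the limit on cluster size is set by $h^2m/\sqrt G$. LCOC reaches this limit when means are bounded and the leverage bound is fixed. With two-way fixed effects, the admissible number of periods can be raised from $o(N^{1/2})$ to $o(N^{5/2})$ and no further. Mean square consistency beyond $o(N^2)$ requires a biased estimator.

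These are worst-case results. The least favorable covariance is tailored to the design, and we make no claim about the numerical performance of the new estimators. When (2) fails, our bounds on the unrestricted minimax error can differ by a factor $\log^{1/3}(8Gm)$.

## A Proofs of Results

### A.1 Notations and Lemmas

Assumptions 1–2 imply
$$\|Z_g\|^2\le h,\qquad \|a_g'Z_g\|^2\le Kh,\qquad \mathrm Ee_g^2\le K,\qquad \|\Omega_g\|\le\operatorname{tr}\Omega_g\le Km,\qquad \mathrm E\|u\|^4\le(KGm)^2 .$$
We use two published results.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $h$, and let $\lambda=\lambda_{\min}(\mathrm EX)$. Then $\Pr\{\lambda_{\min}(X)\le\lambda/2\}\le pe^{-\lambda/(8h)}$.

*Ramanujan multigraphs* (Marcus, Spielman and Srivastava, 2015, Theorem 1.1). For all $k\ge1$ and $q\ge3$, there are $q$ permutation matrices of size $k$ whose sum has norm at most $2\sqrt{q-1}$ on $\mathbf 1^\perp$. Note that $2\sqrt{q-1}\le17q/18$.

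**Lemma A.1.** The matrix $R=R(F)$ is well defined, $(R'R)_{gg}=1$, $\|R\|^2\le8/3$ and $\|RF\|^2\le11f$.

*Proof.* If $f=0$ then $R=I$. Otherwise $I-P\preceq FF'/(4f)$, so $P_{gg}\ge3/4$. Row $g$ of $P\circ P$ has diagonal entry at least $9/16$ and off-diagonal sum $P_{gg}(1-P_{gg})\le3/16$. Hence $d$ exists and $\max_g|d_g|\le8/3$. Row $g$ of the system then gives $P_{gg}^2d_g\ge1-\frac3{16}\cdot\frac83>0$. Finally, $(R'R)_{gg}=\sum_lP_{gl}^2d_l=1$ and $\|PF\|^2\le4f$. ∎

**Lemma A.2.** If $\xi_{gl}$ is a vector or matrix that is bilinear in $(u_g,u_l)$, then
$$\mathrm E\Big\|\sum_{g\ne l}\xi_{gl}\Big\|_F^2\le2\sum_{g\ne l}\mathrm E\|\xi_{gl}\|_F^2=2\sum_g\mathrm E\Big\|\sum_{l\ne g}\xi_{gl}\Big\|_F^2 .$$

*Proof.* Terms indexed by different unordered pairs are orthogonal in $L^2$. ∎

**Lemma A.3.** Let $V\succeq\lambda I$ be $d\times d$, with $\lambda>0$. If $\delta\ge0$ and $d\delta^2/\lambda^2\le1/2$, then
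$$\chi^2\big(N(b,V+\delta I)\,\big\|\,N(b,V)\big)\le d\delta^2/\lambda^2 .$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $V$. Direct integration gives
$$1+\chi^2=\prod_i(1-\delta^2/\lambda_i^2)^{-1/2}\le(1-d\delta^2/\lambda^2)^{-1/2}.$$
Now use $(1-t)^{-1/2}\le1+t$ on $[0,1/2]$. ∎

The next lemma collects routine sufficient conditions, for which we claim no novelty.

**Lemma A.4.** Under Assumptions 1–2, LZ has RMSE at most $C(G^{-1/2}+\sqrt{hm}+hm)$. Under Assumptions 1–3 with $h\le1-1/K$, LCOC has RMSE at most $Cm/\sqrt G$.

*Proof.* The infeasible estimator $\|e\|^2/G$ has RMSE at most $K/\sqrt G$.

LZ equals $\|e-\ell\|^2/G$, where $\ell=A'Hu$ is the sum of the independent centered vectors $\xi_g=A'H_{\cdot g}u_g$. Expanding the fourth power gives
$$\mathrm E\|\ell\|^4\le3\Big\{\sum_g(\mathrm E\|\xi_g\|^4)^{1/2}\Big\}^2\le3\big(Km\|A'H\|_F^2\big)^2\le C(Ghm)^2 .$$
Since $\mathrm E\|e\|^4\le K^2G^2$, the first claim follows by Cauchy–Schwarz.

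For LCOC, write
$$G\hat\Sigma^{\rm LCOC}=\|e\|^2+\sum_ge_gf_g+w'Mu,$$
where $f_g=a_g'M_{gg}^{-1}\sum_{l\ne g}M_{gl}u_l$ and $w_g=(a_g'\mu_g)M_{gg}^{-1}a_g$. We have $\mathrm Ef_g^2\le Km\,a_g'M_{gg}^{-1}a_g\le Cm$. By Lemma A.2, the middle term has second moment at most $CGm$. The last term has second moment at most $Km\|w\|^2\le CGm^2$. ∎

### A.2 Proofs of Theorems 2.1 and 2.2

Write $\phi=\phi_1$, $I_1=\{g:s_g\ne0\}$ and $I_0=\{g:s_g=0\}$. Here $\hat v=x$ and $a_g=\sqrt2s_g\phi$. For $b\in\mathbb R^N$,
$$M(b\otimes\phi)=(M_0b)\otimes\phi,\qquad M_0=I-\mathbf 1\mathbf 1'/N-2ss'/N .$$
The vectors $M_0\mathbf 1_{I_0}$ and $M_0\mathbf 1_{I_1}$ have all entries equal to $\pm1/2$.

We start with Theorem 2.1. With $\xi_g=\phi'u_g$,
$$\hat\Sigma^{\rm LCOC}=\frac{2\sqrt T}{N-3}\mathbf 1_{I_1}'M_0\xi+\frac2{N-3}\sum_{g\in I_1}\xi_g(M_0\xi)_g .$$
The first term is centered normal. The units in $I_0$ alone contribute at least $\frac{4T}{N^2}\cdot\frac14\cdot\frac{NT}2=T^2/(2N)$ to its variance. The second term is even in $\xi$, so it is uncorrelated with the first. It equals
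$$\frac2{N-3}\Big\{\sum_{I_1}\xi_g^2-\bar\xi\sum_{I_1}\xi_g-\frac2N(s'\xi)^2\Big\}=O_p(1+\sqrt T/N).$$
This is negligible relative to $T/\sqrt N$ when $T/\sqrt N\to\infty$. Both claims follow. ∎

For Theorem 2.2, put $d_g=\phi'D_g\phi$ and $\Psi=M_0\operatorname{diag}(d)M_0$. Let $t=\sum_{g\in I_1}\Psi_{gg}$, and let $f$ be the Frobenius norm of the $I_0\times I_0$ block of $\Psi$.

Raising $\delta$ from 0 to 1 raises $\Sigma$ by 1 and the mean of the estimator by $t$. If $t<1/2$, one of the two biases is at least $1/4$ in absolute value. Also, the estimator is a quadratic form in independent standard normals. The block belonging to $(\eta_g)_{g\in I_0}$ shows that its variance is at least $2T^2f^2$. It is therefore enough to prove $|t|\le6Nf$, because $t\ge1/2$ then gives a standard deviation of at least $\sqrt2T/(12N)\ge T/(9N)$.

Let $\sigma_i=\sum_{g\in I_i}d_g$. Then
$$\mathbf 1_{I_0}'\Psi\mathbf 1_{I_0}=\frac{\sigma_0+\sigma_1}4,\qquad \sum_{g\in I_0}\Psi_{gg}=\Big(1-\frac2N\Big)\sigma_0+\frac{\sigma_0+\sigma_1}{2N}.$$
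The left sides are at most $Nf/2$ and $\sqrt{N/2}\,f$ in absolute value. Hence $|\sigma_0+\sigma_1|\le2Nf$ and $|\sigma_0|\le2(\sqrt{N/2}+1)f\le2Nf$.

Finally, $t=\sum_gd_g\sum_{l\in I_1}(M_0)_{gl}^2$. The inner sum lies in $[0,1]$ and is constant on each of $I_0$ and $I_1$. Thus $|t|\le|\sigma_0|+|\sigma_1|\le6Nf$. ∎

### A.3 Proof of Theorem 3.1

We use two standard facts. Let $\mathbb P_0,\mathbb P_1$ be mixtures of models, with $\Sigma$ constant within each mixture and differing by $\Delta$ between them. Write $\chi^2=\chi^2(\mathbb P_1\|\mathbb P_0)$.

- If $\chi^2\le1$, the total variation distance is at most $1/2$. Any estimator then errs by at least $\Delta/2$ with probability at least $1/4$ under one of the mixtures. This is Le Cam's two-point argument.
- An unbiased estimator has mean squared error at least $\Delta^2/\chi^2$ under $\mathbb P_0$, by Cauchy–Schwarz (Chapman and Robbins, 1951).

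First take singleton clusters, $x=\mathbf 1$, no controls, $\beta=0$ and $u\sim N(0,(1+\delta)I)$, with $\delta\in\{0,1/(2\sqrt G)\}$. Lemma A.3 gives the term $G^{-1/2}$ in both parts.

For the terms involving $\omega$, set
$$L=\min\{G,\lceil73/h\rceil\},\qquad k=\lfloor G/L\rfloor,\qquad N=kL,\qquad T=m .$$
Then $6\le2/h\le L\le74/h$ and $G/2\le N\le G$. If $T\le L$, then $\omega/\sqrt h\le74/\sqrt G$ and we are done. Assume $T>L$, and let $q\in\{3,\dots,L\}$ be chosen later.

We construct a panel with $N$ units and normalize $a_g$ using $N$. The other $G-N$ clusters are standard normal singletons with all regressors zero. Adding them leaves $\Sigma$ unchanged and multiplies each $a_g$ by at most $\sqrt2$.

**Step 1: the design.** Take the permutations $\pi_1,\dots,\pi_q$ of $\{1,\dots,k\}$ from the Ramanujan theorem, and repeat them cyclically to obtain $\pi_1,\dots,\pi_L$. For $b\le k$ and $j\le L$, unit $g=(b,j)$ belongs to region $b$ and industry $\pi_j(b)$, and has $x_g=\sqrt T\phi_j$. The controls are unit, region-by-period and industry-by-period effects.

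Each region and each industry contains exactly one unit with each index $j$. With $\bar\phi=L^{-1}\sum_{j\le L}\phi_j$ and $\kappa=(1-1/L)^{-1/2}$, it follows that
$$\hat v_g=\sqrt T(\phi_j-\bar\phi),\qquad a_g=\kappa(\phi_j-\bar\phi),\qquad\|a_g\|=1 .$$

For $l\in\{q,L\}$, let $P_l$ and $P_l^*$ be the projections that average over regions and over industries among the units with $j\le l$. Consider the Gram matrix of the normalized region and industry indicators. Its diagonal blocks are identities, and its off-diagonal block is the average of the first $l$ permutation matrices. So the nonzero eigenvalues of $P_l+P_l^*$ have the form $1\pm s$, where $s$ is a singular value of that average.

The constant vector gives $s=1$. All other singular values are at most $17/18$ when $l=q$. They are at most $35/36$ when $l=L$, because complete cycles make up at least half of the $L$ permutations. Therefore
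$$2I-P_q-P_q^*+\frac{\mathbf 1\mathbf 1'}{kq}\succeq\frac1{18}I.\tag{A.1}$$
Also, the projection $H_0$ onto the region and industry indicators of all $N$ units satisfies $H_0\preceq36(P_L+P_L^*)$.

After the within transformation, $\|H_{gg}\|\le(H_0)_{gg}+1/N\le73/L$. If $L=G$, then $k=1$, the model is (1), and $\|H_{gg}\|=2/G$. Assumption 1 holds in either case.

**Step 2: errors and prior.** Put $\sigma^2=T/q$ and $\psi=q^{-1/2}\sum_{j\le q}\phi_j$. Let $\Pi$ project onto the part of $\operatorname{span}(\phi_1,\dots,\phi_q)$ orthogonal to $\psi$. For $0\le\delta\le K/4-1$ and $g=(b,j)$, define
$$u_g=\epsilon_g+\sqrt\delta\,1\{j\le q\}\,\eta_ga_g+\sigma(I-a_ga_g')(\nu_g+\nu_g^*+\nu_g^0\psi),$$
$$\mu_g=\gamma_b+\gamma^*_{\pi_j(b)}+\gamma^0\Big(\psi+\frac{\kappa\sqrt q}{L}a_g\Big).$$
Here $\epsilon_g\sim N(0,I_T)$, $\eta_g,\nu_g^0\sim N(0,1)$ and $\nu_g,\nu_g^*\sim N(0,\Pi)$. The coefficients have the prior $\gamma_b,\gamma_b^*\sim N(0,\sigma^2\Pi/L)$ and $\gamma^0\sim N(0,\sigma^2/N)$. All these variables are independent. The vector $\mu$ lies in the span of the regressors, because $(a_g)_g$ is proportional to $\hat v$.

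The score $e_g$ is normal with variance $1+\delta\,1\{j\le q\}$, so
$$\Sigma=1+\delta q/L .$$
Moreover $\mathrm E\|u_g\|^2\le3T+\delta$, and normality gives $\mathrm E\|u_g\|^4\le3(3T+\delta)^2$. Assumption 2 follows. Since $|\phi_{jt}|\le\sqrt{2/T}$ and $|a_{gt}|\le4/\sqrt T$, each $u_{gt}$ has variance at most $29+\delta$.

Under the prior, the inequality
$$\|\mu\|^2\le3\Big\{L\sum_b(\|\gamma_b\|^2+\|\gamma_b^*\|^2)+4N(\gamma^0)^2\Big\}\tag{A.2}$$
shows that $\|\mu\|^2$ is stochastically dominated by $12\sigma^2\chi^2_{2kq}$. This variable has mean $24kT\le4NT$. So Assumption 3 fails with prior probability at most $4/K\le1/8$.

**Step 3: distance between the mixtures.** Let $\mathcal S$ consist of the variables
$$\gamma_b+\sigma\nu_g,\qquad\gamma^*_{\pi_j(b)}+\sigma\nu^*_g,\qquad\gamma^0+\sigma\nu_g^0,\qquad(I-a_ga_g')\epsilon_g$$
for all units, together with $e_g$ for the units with $j>q$. Its law does not depend on $\delta$, and it determines every $(I-a_ga_g')y_g$.

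Put $Y_g=a_g'y_g$. Since $\Pi\bar\phi=0$ and $a_g'\psi=\kappa(q^{-1/2}1\{j\le q\}-\sqrt q/L)$,
$$Y_g=e_g+\kappa\,1\{j\le q\}\big(\phi_j'\gamma_b+\phi_j'\gamma^*_{\pi_j(b)}+\gamma^0/\sqrt q\big).\tag{A.3}$$
The data are thus a function of $\mathcal S$ and the $kq$-vector $Y=(Y_g)_{j\le q}$.

Now $\mathcal S$ contains $L$ noisy copies of each $\gamma_b$ and $\gamma_b^*$, and $N$ noisy copies of $\gamma^0$. Given $\mathcal S$, these coefficients are therefore independent normals with half their prior covariance. By (A.3), $Y$ is conditionally normal, with a mean that does not depend on $\delta$ and with covariance
$$(1+\delta)I+\rho\Big(2I-P_q-P_q^*+\frac{\mathbf 1\mathbf 1'}{kq}\Big),\qquad\rho=\frac{\kappa^2\sigma^2}{2L}\ge\frac T{2qL}.$$
Define
$$\bar\omega=\frac{T}{72L^2\sqrt N},\qquad\delta_*=\frac T{72qL\sqrt{kq}}=\bar\omega\,(L/q)^{3/2},$$
and note that $\bar\omega\ge c\omega$. Let $\mathbb P_\delta$ be the law of the data under the prior. Passing to a function of $(\mathcal S,Y)$ cannot increase $\chi^2$. Hence (A.1) and Lemma A.3 give
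$$\chi^2(\mathbb P_\delta\|\mathbb P_0)\le\frac{\delta^2}{4\delta_*^2}\qquad\text{for }\delta\le\delta_* .\tag{A.4}$$

**Step 4: choice of $q$.** Take $\delta=\min\{1,\delta_*\}$. The two values of $\Sigma$ differ by
$$\Delta=\min\big\{q/L,\ \bar\omega\sqrt{L/q}\big\}.$$
For (a), take $q=\min\{L,\max\{3,\lceil L\bar\omega^{2/3}\rceil\}\}$. There are three cases.

- If $\bar\omega\ge1$, then $\Delta=1$.
- If $3/L\le\bar\omega^{2/3}<1$, then $\Delta\ge\bar\omega^{2/3}/\sqrt2$.
- Otherwise $q=3$ and $\Delta\ge\min\{\bar\omega^{2/3},\bar\omega\sqrt{L/3}\}$.

In each case $\Delta\ge c\min\{1,\omega^{2/3},\omega/\sqrt h\}$. The two-point argument gives error probability at least $1/4$ under one mixture. Discarding the coefficients that violate Assumption 3 leaves at least $1/8$.

For (b), take $q=3$. By (A.4), an unbiased estimator has RMSE at least $2\delta_*q/L=2\bar\omega\sqrt{L/3}\ge c\omega/\sqrt h$ under $\mathbb P_0$. The same then holds in some model of that mixture. ∎

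### A.4 Proof of Theorem 3.4

Write $\tau=h^2m$, so that $\omega=\tau/\sqrt G$.

**Proof of part (a).** Put $U=RA'$ and $V=UH$, with column blocks $U_g$ and $V_g$. Lemma A.1, with $f\le Kh$, gives
$$U_g'U_g=a_ga_g',\qquad\|V\|^2\le Ch,\qquad\|V_g\|^2=\|RA'ZZ_g'\|^2\le Ch^2 .$$
The equations for $D$ read
$$(MDM)_{gg}=U_g'V_g+V_g'U_g-V_g'V_g,$$
and the right side has norm at most $Ch$.

For any symmetric block diagonal $D$,
$$(MDM)_{gg}=M_{gg}D_gM_{gg}+\sum_{l\ne g}H_{gl}D_lH_{lg},\qquad\sum_{l\ne g}H_{gl}H_{lg}=H_{gg}-H_{gg}^2 .$$
At a block with $\|D_g\|=\|D\|$, this gives
$$\|(MDM)_{gg}\|\ge\{(1-h)^2-h(1-h)\}\|D\|\ge\tfrac29\|D\| .$$
The system therefore has a unique solution, and $\|D\|\le Ch$.

We have $G\hat\Sigma^{\rm F}=u'(D+\Psi)u$, where
$$\Psi=(U-V)'(U-V)-HD-DH+HDH .$$
The diagonal blocks of $D+\Psi$ are $a_ga_g'$, so
$$G\hat\Sigma^{\rm F}=\sum_ge_g^2+\sum_{g\ne l}u_g'\Psi_{gl}u_l .$$
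This proves unbiasedness. By Lemma A.2, the second sum has variance at most $2\|\Omega^{1/2}\Psi\Omega^{1/2}\|_F^2$.

The first term of $\Psi$ contributes to this norm at most
$$\|(U-V)\Omega(U-V)'\|_F\le2\|U\Omega U'\|_F+2\|V\Omega V'\|_F .$$
Here $U\Omega U'=R\operatorname{diag}(\mathrm Ee_g^2)R'$ has squared Frobenius norm at most $CG$. The matrix $V\Omega V'$ has operator norm at most $Chm$ and trace at most $CG\tau$. Its squared Frobenius norm is thus at most $CGh^3m^2$.

Each of the other three terms has squared norm at most
$$\|\Omega^{1/2}H\|_F^2\,\|D\|^2\,\|\Omega\|\le C\cdot Ghm\cdot h^2\cdot m .$$
Hence $\operatorname{Var}(\hat\Sigma^{\rm F})\le C(1+h^3m^2)/G\le C\varepsilon_{\rm unb}^2$.

**Proof of part (b).** Before conditioning, $\mathrm E\Gamma_i=I/4$. The matrix $Z$ has at most $Gm$ columns. By the Chernoff bound and (2), an assignment is rejected with probability at most $4Gm\,e^{-1/(32h)}\le1/2$. Conditioning on acceptance therefore at most doubles the mean of a nonnegative variable.

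Within an accepted fold, cluster leverage is at most $8h\le1/2$. So the residuals $\tilde u_g=(I-Z_g\Gamma_3^{-1}Z_g')^{-1}(y_g-Z_g\hat b_3)$ exist. Together with Lemma A.1, this gives
$$\sum_{g\in J_3}\|\tilde u_g\|^2\le4\|u\|^2,\qquad\|B_i\|^2\le Ch .\tag{A.5}$$

Put $\zeta_g=Z_g'u_g$, $\Lambda_i=\sum_{g\in J_i}Z_g'\Omega_gZ_g$ and $\Theta_i=B_i\Lambda_iB_i'$. Let $e$ now denote the scores in $J_0$. Then
$$z_i=Re-\ell_i,\qquad\ell_i=B_i\sum_{g\in J_i}\zeta_g,$$
and
$$S_0=e'R'QRe-e'R'Q(\ell_1+\ell_2)+\ell_1'Q\ell_2 .\tag{A.6}$$
Condition on the folds and on the errors in $J_3$. Then $Q$ is fixed, and $e,\ell_1,\ell_2$ are independent with mean zero. The covariance of $\ell_i$ is $\Theta_i$, and $\operatorname{tr}\Theta_i\le CG\tau$.

Since $R'R$ has unit diagonal, the mean of the first term in (A.6) differs from $\sum_{J_0}\mathrm Ee_g^2$ by at most $K\operatorname{tr}\{R'(I-Q)R\}\le Cr$. Its variance is at most $2K^2\|R'QR\|_F^2\le CG$. The second term has second moment at most $C\operatorname{tr}(\Theta_1+\Theta_2)\le CG\tau$. The third has second moment
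$$\operatorname{tr}(Q\Theta_1Q\Theta_2)\le\|Q\Theta_1Q\|_F\,\|Q\Theta_2Q\|_F .\tag{A.7}$$

It remains to show that the directions learned from $J_3$ control $\Theta_1$ and $\Theta_2$. Write $\tilde u_g=u_g+w_g$, where $w_g$ is linear in the errors of $J_3\setminus\{g\}$, and let $\Xi=\sum_{J_3}\zeta_g(Z_g'w_g)'$. Dropping the positive semidefinite terms $Z_g'w_gw_g'Z_g$ from $\hat\Lambda$ gives $\Lambda_i\preceq\hat\Lambda+\Delta_i$ for $i=1,2$, where
$$\Delta_i=(\Lambda_i-\Lambda_3)+\Big(\Lambda_3-\sum_{J_3}\zeta_g\zeta_g'\Big)-\Xi-\Xi' .$$
Each piece has mean squared Frobenius norm at most $CGh^2m^2$:

- Before conditioning on acceptance, $\Lambda_i-\Lambda_3$ is the sum of the independent centered matrices $(1\{g\in J_i\}-1\{g\in J_3\})Z_g'\Omega_gZ_g$. Each has Frobenius norm at most $Khm$.
- Given the folds, the second piece is a sum of independent centered matrices, and $\mathrm E\|\zeta_g\|^4\le K^2h^2m^2$.
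- Given the folds, (A.5) implies $\sum_{J_3}\mathrm E\|w_g\|^2\le CGm$. Lemma A.2 then gives $\mathrm E\|\Xi\|_F^2\le2\sum_{J_3}\mathrm E\|\zeta_g\|^2\,h\,\mathrm E\|w_g\|^2\le CGh^2m^2$.

Now $0\preceq Q\Theta_iQ\preceq Q\hat\Theta Q+QB_i\Delta_iB_i'Q$. The Frobenius norm is monotone on positive semidefinite matrices, so
$$\|Q\Theta_iQ\|_F\le\|Q\hat\Theta Q\|_F+Ch\|\Delta_i\|_F .$$
This holds for every accepted assignment, so no independence between $B_i$ and $\Delta_i$ is needed.

Every eigenvalue of $\hat\Theta$ retained by $Q$ is at most $\operatorname{tr}\hat\Theta/r$. Hence $\|Q\hat\Theta Q\|_F^2\le(\operatorname{tr}\hat\Theta)^2/r$. By (A.5), $\operatorname{tr}\hat\Theta\le Ch^2\|u\|^2$. The mean of (A.7) is therefore at most $C(G^2\tau^2/r+G\tau^2)$.

Add the four rotations, and use $\tau\le1+\tau^2$ and $r\le G$. We obtain
$$\mathrm E(\hat\Sigma^{\rm TC}-\Sigma)^2\le C\Big(\frac1G+\frac{r^2}{G^2}+\frac{\tau^2}r\Big)\le C\Big(\frac1G+\omega^{4/3}\Big).$$

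**Proof of part (c).** The lower bounds are Theorem 3.1, and part (a) gives the unbiased rate. The estimator $0$ has error at most $K$. Under (2), choose among $0$, $\hat\Sigma^{\rm TC}$ and $\hat\Sigma^{\rm F}$ according to which of $1$, $\omega^{2/3}$ and $\omega/\sqrt h$ is smallest.

If (2) fails, then $h^{-1}<32\log(8Gm)$. Choose between $0$ and $\hat\Sigma^{\rm F}$, and use $\min\{1,\omega/\sqrt h\}\le(\omega/\sqrt h)^{2/3}=h^{-1/3}\omega^{2/3}$. ∎

### A.5 Proof of Theorem 3.5

For (a), note that $\|\hat v\|(\hat\beta-\beta)=G^{-1/2}\sum_ge_g$. Lyapunov's condition holds, because $\sum_g\mathrm Ee_g^4/(G\Sigma)^2\le K^4/G$. Theorem 3.4(b) and $\Sigma\ge1/K$ give $\hat\Sigma^{\rm TC}/\Sigma\to_p1$.

For (b), $\omega\to\infty$ implies $m>L$ eventually. Use the construction of Section A.3 with $q=L$ and $\delta=K/4-1$. Then $\delta_*=\bar\omega\to\infty$ and $\rho\to\infty$. By (A.4), the total variation distance between $\mathbb P_0$ and $\mathbb P_\delta$ tends to zero. By (A.2) and the law of large numbers, Assumption 3 holds with prior probability tending to one. The assumed length bound thus holds under $\mathbb P_0$, and hence under $\mathbb P_\delta$.

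In this construction, $\theta=\|\hat v\|\beta$ equals $\kappa\sqrt{N/L}\,\gamma^0$. Given $\mathcal S$, it is normal with variance $\rho$. By (A.3),
$$N^{-1/2}\sum_gY_g=\theta+N^{-1/2}\sum_ge_g,$$
and the last term is $N(0,K/4)$. Given $\mathcal S$, the deviations of the $Y_g$ from their average are independent of both terms on the right.

The posterior of $\theta$ given $(\mathcal S,Y)$ is therefore normal, with variance $(1/\rho+4/K)^{-1}\to K/4$. An interval of length at most $2z+o(1)$ has posterior probability at most $2\Phi(2z/\sqrt K)-1+o(1)$. This bounds the coverage averaged over the prior, and hence the worst-case coverage. ∎

### A.6 Proofs of Corollaries 4.1 and 4.2

In model (1), $\|H_{gg}\|\le(1+K)/N$. Sufficiency in Corollary 4.1 follows from Lemma A.4 and Theorem 3.4 with $h=(1+K)/N$. Condition (2) holds eventually when $T=o(N^{5/2})$.

Necessity in the first two rows follows from Theorems 2.1 and 2.2, whose panel satisfies Assumptions 1–3. For the last two rows, pass to a subsequence on which $T/N^2$ or $T/N^{5/2}$ is bounded away from zero. Apply Section A.3 with $h=2/N$. Then $L=N<T$ eventually, so the design is of the form (1). The quantities $\omega/\sqrt h$ and $\omega$ are of order $T/N^2$ and $T/N^{5/2}$, respectively.

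Corollary 4.2 follows from Lemma A.4, and from Theorem 3.1(a) applied with leverage bound $\min\{h,1/3\}$. ∎
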